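# Analysis of Scalar Fields from Connectivity Alone

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $L$ be an $\varepsilon$-sample of an unknown Riemannian manifold of dimension at least two, and suppose we are only told which pairs of points lie within distance $\mu$. Can anything much smaller than $\mu$ be seen in such data? We show that it can. If $\mu$ is small compared with the geometric scale of the manifold, then this unweighted graph determines the geodesic distances up to an additive error $O(\varepsilon)$ and a relative error $O(\sqrt{\varepsilon/\mu})$, and they can be computed in polynomial time. The sample may be arbitrarily non-uniform, and the constants do not depend on the dimension. We derive a parameter-free algorithm that approximates the persistence diagrams of any $c$-Lipschitz function within $O(c\varepsilon)$, from the graph and the function values only. The previous bound was of order $c\mu$, and the new one cannot be improved even with exact distances.

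**Key-words:** Persistent homology, Sampling theory, Disk graphs, Sensor networks, Rigidity

## 1 Introduction

Imagine a field of thermometers, each of which reports its reading together with the list of the other thermometers within its radio range. No positions or distances are measured. Two hot spots lie closer to each other than this range. Can we tell that there are two of them? Does it help to add more sensors of the same kind, if we have no control over how evenly they are spread? Imagine now a database that only records whether two items are similar or not. Can we deduce how similar they are?

In both cases the data consist of a graph. Its vertices form an $\varepsilon$-sample $L$ of an unknown space $\mathbb X$, and its edges join the points within some distance $\mu$. Chazal, Guibas, Oudot and Skraba [7] designed their analysis of scalar fields for this setting. With exact geodesic distances, they approximate the persistence diagram of a $c$-Lipschitz function within $4c\varepsilon$. With the graph alone they use hop counts instead, and their bound becomes $9c\mu$. This second bound does not improve when the sample gets denser, which suggests that the radio range is a limit of resolution.

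The main contribution of this paper is to show that there is no such limit. In Section 3 we compute from the graph an estimate of the geodesic distance $d$, in units of $\mu$, whose error is

$$O\Big(\varepsilon+\frac{\varepsilon}{\mu}\,d+\sqrt{\kappa\varepsilon\mu}\,\min\{d,\mu\}\Big),$$

where $\kappa$ bounds the curvature (Theorem 3.1). For fixed $\mu$, the whole Riemannian metric is thus recovered as $\varepsilon\to0$. Persistence diagrams are recovered within $O(c\varepsilon)$ (Theorem 3.2). Section 4 removes all parameters from the algorithm. Section 5 gives lower bounds, and deduces that a bijection between closed manifolds which preserves one small distance in both directions is an isometry.

The idea is the following. Hop counts are coarse, but they tell very precisely where a distance crosses an integer multiple of $\mu$. They therefore provide long rods of known length. With two such rods one can copy a short segment to a distant place, and turn it by a small angle $\theta$. The turn changes the length by a factor of about $1+\theta^2/2$, so an error on the angle has only a small effect on the copy. By laying many copies end to end along a rod, we measure the original segment more accurately than we knew the angles. Better lengths give better angles, and the process can be repeated.

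**Related work.** Topological inference from connectivity was developed by de Silva and Ghrist [9] and by Fekete *et al.* [12], among others. The scalar field analysis of [7] was extended to data with outliers by Buchet *et al.* [5], who use distances. We keep the algebraic construction of [7] and change the metric that is fed into it.

For arbitrary $\varepsilon$-samples, the best distance estimate known to us is the hop count, whose error is $O(\mu+\varepsilon d/\mu)$. Arias-Castro *et al.* [2] study it in Euclidean space, together with lower bounds for the second term. Dani *et al.* [8] overcome the additive term $\mu$ for uniformly random points in a known domain, such as a square or a sphere. Fefferman *et al.* [11] and Huang *et al.* [13] reconstruct unknown manifolds from random samples with random distances or links. These methods average over many points, for instance by counting common neighbors. Such counts have no metric meaning for an arbitrary $\varepsilon$-sample, in which any point may be surrounded by any number of near copies.

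Ordinal embedding [1, 14] does handle non-uniform Euclidean samples, but it uses comparisons between distances, which are much more informative than a single threshold. Without a density assumption, even recognizing a planar disk graph is NP-hard [4]. Convex programming is a classical tool for localization [10]. Finally, arguments with rods of one fixed length go back to Beckman and Quarles [3], whose theorem Mainkar and Schmidt [16] conjectured to extend to Riemannian manifolds.

## 2 Background

### 2.1 Samples of Riemannian manifolds

Throughout, $\mathbb X$ is a compact connected Riemannian manifold of dimension $m\ge2$, possibly with boundary, and $d$ is its geodesic distance. A set $L\subset\mathbb X$ of $n$ points is an *$\varepsilon$-sample* if $d(p,L)<\varepsilon$ for all $p\in\mathbb X$.

We view $\mathbb X$ as a subset $\{b\ge0\}$ of a complete $m$-manifold $\mathbb M$ without boundary, where $b$ is smooth, and we write $|pq|$ for the distance in $\mathbb M$. We fix $\varrho>0$ and $\kappa\in[0,\varrho^{-2}]$ such that:

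- the sectional curvatures of $\mathbb M$ lie in $[-\kappa,\kappa]$;
- the injectivity radius of $\mathbb M$ and the strong convexity radius [7, §2.1] of $\mathbb X$ are at least $\varrho$;
- $\|\nabla b\|\le1$ and $\|\mathrm{Hess}\,b\|\le\sqrt\kappa$ everywhere, and $\|\nabla b\|=1$ wherever $|b|\le\varrho$.

Such data always exist. If $\mathbb X$ has no boundary, take $\mathbb M=\mathbb X$ and $b\equiv2\varrho$. Otherwise, extend the metric to the double of $\mathbb X$, and let $b$ be a smooth truncation of the signed distance to the boundary.

By the Hessian comparison theorem [17], the Hessian of $p\mapsto\frac12|qp|^2$ has eigenvalues $1+O(\kappa|qp|^2)$ when $|qp|<\varrho$. Integrating twice along a geodesic gives an approximate law of cosines. If $q=\exp_v w$ and $u=\exp_v\xi$ with $\|w\|+\|\xi\|<\varrho$, then

$$|qu|^2=\|\xi-w\|^2+O\big(\kappa(\|w\|+\|\xi\|)^2\|\xi\|^2\big).\tag{1}$$

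### 2.2 Disk graphs

A graph $G$ on $L$ is a *$(\mu,\varepsilon)$-disk graph* if it joins all pairs with $d\le\mu-\varepsilon$ and no pair with $d>\mu$. The pairs in between are treated arbitrarily. Let $h$ be the hop distance in $G$. For $x,y\in L$ and any integer $j\ge1$,

$$d(x,y)\le j(\mu-3\varepsilon)\ \Longrightarrow\ h(x,y)\le j\ \Longrightarrow\ d(x,y)\le j\mu.\tag{2}$$

For the first implication, cut a shortest path into $j$ equal pieces and move the cut points to nearest samples.

### 2.3 Persistence of nested pairs

Homology has coefficients in a field. We write $\mathrm D_kf$ for the $k$th persistence diagram of the sublevel sets of $f$, and $\mathrm d_B$ for the bottleneck distance. Continuous functions on $\mathbb X$ are tame, so their diagrams are defined, and $\zeta$-interleaved tame modules have diagrams within distance $\zeta$ [6].

Put $L_\alpha=L\cap f^{-1}((-\infty,\alpha])$. The Čech complex $\check C_r(L_\alpha)$ is the nerve of the open geodesic balls of radius $r$ centered in $L_\alpha$. For a metric $D$ on $L$, the Rips complex $R^D_r(L_\alpha)$ consists of the subsets of $D$-diameter less than $r$. The $k$th diagram of a nested pair of filtrations $\{G_\alpha\hookrightarrow G'_\alpha\}$ is that of the images of $H_k(G_\alpha)\to H_k(G'_\alpha)$.

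**Lemma 2.1 (Lemma 3.5 of [7])** *Let $f$ be $c$-Lipschitz, let $L$ be an $\varepsilon$-sample, and let $\varepsilon\le\varepsilon'\le\varepsilon''<\varrho$. Suppose that for all $\alpha$,*

$$\check C_\varepsilon(L_\alpha)\subseteq G_\alpha\subseteq\check C_{\varepsilon'}(L_\alpha)\subseteq G'_\alpha\subseteq\check C_{\varepsilon''}(L_\alpha).$$

*Then, for every $k$, the $k$th diagram of $\{G_\alpha\hookrightarrow G'_\alpha\}$ is within $c\varepsilon''$ of $\mathrm D_kf$.*

## 3 Structural properties

**Theorem 3.1** *There are universal constants $C_1$ and $C_0\ge2C_1+8$ with the following property. Let $G$ be a $(\mu,\varepsilon)$-disk graph on an $\varepsilon$-sample $L$ of $\mathbb X$, where $C_0\varepsilon\le\mu\le\varrho/C_0$. From $G$ and the numbers $\varepsilon/\mu$ and $\kappa\mu^2$, one can compute in polynomial time a metric $D$ on $L$ such that*

$$d\ \le\ \mu D\ \le\ d+C_1\Big(\varepsilon+\frac\varepsilon\mu\,d+\sqrt{\kappa\varepsilon\mu}\,\min\{d,\mu\}\Big).$$

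The curvature need not be known. One may always lower $\varrho$ to $C_0\mu$ and raise $\kappa$ to $(C_0\mu)^{-2}$, and the error is then $O(\varepsilon+\sqrt{\varepsilon/\mu}\;d)$.

**Theorem 3.2** *Under the same hypotheses, let $\delta=(C_1+4)\varepsilon/\mu$ and $C_2=5(C_1+4)$. For every $c$-Lipschitz $f:\mathbb X\to\mathbb R$ and every $k$, the $k$th diagram of $\{R^D_\delta(L_\alpha)\hookrightarrow R^D_{5\delta}(L_\alpha)\}$ is within $C_2c\varepsilon$ of $\mathrm D_kf$.*

**Proof.** Rescale so that $\mu=1$. Theorem 3.1 gives $d\le D\le2d+C_1\varepsilon$. Hence $\check C_\varepsilon\subseteq R^D_\delta\subseteq\check C_\delta\subseteq R^D_{5\delta}\subseteq\check C_{5\delta}$ on every $L_\alpha$. Since $5\delta<\varrho$, Lemma 2.1 applies. □

Sections 3.1 to 3.3 prove Theorem 3.1, apart from the running time, which is treated in Section 4.1.

**Note about the constants.** From now on $\mu=1$. We choose a large power of two $A$, then $B$ large in terms of $A$, then $C_0$ large in terms of both. The notation $O(\cdot)$ hides absolute constants, while $O_A(\cdot)$ allows a dependence on $A$. We set

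$$J=A^5,\qquad\Lambda=A^6,\qquad K=A^{14},\qquad\sigma=(3K+2)\varepsilon.$$

Since $\varepsilon$, $\sqrt\kappa$ and $1/\varrho$ are at most $1/C_0$, every quantity $O_A(\varepsilon+\sqrt\kappa)$ below may be assumed smaller than $A^{-20}$. Geodesics are those of $\mathbb M$. All those we use are shorter than $20K<\varrho$, hence minimizing.

### 3.1 Preliminaries: hop counts and depth

Let $\pi:\mathbb X\to L$ send each point to a nearest sample. We extend to $\mathbb X$ every function computed from the data, by composing it with $\pi$. For instance $h(p,q)=h(\pi p,\pi q)$. The symbol $d$ keeps its meaning. A test on the data gives the same answer whether its variables range over $L$ or over $\mathbb X$. By (2), for $p,q\in\mathbb X$ and integers $1\le j\le K$,

$$d(p,q)\le j-\sigma\ \Longrightarrow\ h(p,q)\le j\ \Longrightarrow\ d(p,q)\le j+\sigma.\tag{3}$$

The next two lemmas deal with the boundary. Both use the bound $|(b\circ\gamma)''|\le\sqrt\kappa$ along unit-speed geodesics $\gamma$.

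**Lemma 3.3** *Let $p,q\in\mathbb X$ with $l=|pq|\le10K$. Then $d(p,q)=l+O(\kappa l^3)$. If $b(q)\ge1$, then $d(p,q)=l$.*

**Proof.** Along the geodesic from $p$ to $q$ we have $b(\gamma(s))\ge\frac sl\,b(q)-\frac{\sqrt\kappa}2s(l-s)$. If $b(q)\ge1$, this is non-negative, so $\gamma$ lies in $\mathbb X$. In general it is at least $-\sqrt\kappa\,l^2/8$. Push the points of $\gamma$ with $b<0$ along the flow of $\nabla b$ until they reach $\{b=0\}$. By Gronwall's inequality, this stretches lengths by a factor at most $e^{\sqrt\kappa|b|}=1+O(\kappa l^2)$. □

Call a point $v$ *deep* if, for every $w$ with $h(v,w)=J$, there is $w'$ with $h(v,w')\le J$ and $h(w,w')\ge2J-1$.

**Lemma 3.4** *If $b(v)\ge2J$, then $v$ is deep. If $v$ is deep, then $b(v)\ge J/2$.*

**Proof.** In the first case, extend the geodesic from $w$ to $v$ by a length $J-\frac12$. Its endpoint $w'$ lies in $\mathbb X$, and it has the required properties by (3) and Lemma 3.3.

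Suppose now that $v$ is deep and $b(v)<J/2$. Then $\nu=\nabla b(v)$ is a unit vector. The point $w=\exp_v((J-\frac12)\nu)$ satisfies $b(w)\ge J-1$ and $h(v,w)=J$. Write the corresponding point $w'$ as $\exp_v\xi$. Then $\|\xi\|\le J+1$ and $|ww'|=d(w,w')\ge2J-3$, so (1) gives $\langle\xi,\nu\rangle\le-J+O(1)$. Hence $b(w')\le-J/2+O(1)<0$, a contradiction. □

### 3.2 Measuring thin triangles

A metric $D$ on $L$ is a *$(t,E)$-estimate* if

$$d\le D\le d+E(1+d/t)\quad\text{on }L\times L.$$

Our goal is to halve $E$. We fix such an estimate, and we assume that

$$t\le A^4,\qquad B(\varepsilon+\kappa t^2)\le E\le A^{-4}t.\tag{4}$$

Put $\lambda=E/A$. We call *negligible* a quantity that is $O_A(\varepsilon+\kappa t^2)$. By the choice of $B$, such a quantity is at most $A^{-10}E$. For example, $\sigma$ and $\kappa t^3$ are negligible. By Lemma 3.3, $D(p,q)=|pq|+O(E)$ whenever $D(p,q)$ or $|pq|$ is at most $10t$.

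The *excess* of a triple with respect to a symmetric function $\ell$ is

$$\mathrm{exc}_\ell(q,v,u)=\ell(q,v)+\ell(v,u)-\ell(q,u).$$

Let $\mathbf n$ be the unit vector at $v$ pointing away from $q$. The *turn* of the triple is the angle $\theta$ between $\mathbf n$ and $\exp_v^{-1}u$. Let $R=|qv|\le2K$ and $r=|vu|\le\min\{6t,R/2\}$. By (1), up to a negligible error,

$$|qv|+|vu|-|qu|=F(R,r,\theta):=R+r-\sqrt{R^2+2Rr\cos\theta+r^2}.\tag{5}$$

In this range $F$ increases with $\theta$ and lies between two positive constant multiples of $r\theta^2$. Moreover,

$$\partial_\theta F=O(r\theta),\qquad\partial_RF=O(\theta^2),\qquad\partial_rF=O(\theta^2).\tag{6}$$

Thus a small excess can be estimated more accurately than the lengths that define it, provided that we know the turn. We will read the turn off the boundary of the hop ball $\{z: h(q,z)\le K\}$.

A pair $\{q,v\}$ is *taut* if, possibly after exchanging its two points, $v$ is deep and there are $v',v''$ with

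$$D(v,v')\le2E,\qquad D(v,v'')\le2E,\qquad h(q,v')\le K<h(q,v'').$$

By (3), a taut pair has $|qv|=d(q,v)=K+O(E)$. Conversely, a pair that has a deep point and whose length is within $2\sigma$ of $K$ is taut: slide the deep point along the geodesic through the pair.

Consider a triple $(q,v,u)$ with $\{q,v\}$ taut and $D(v,u)\in[t/2,5t]$. For $z$ with $D(v,z)\in[t,2t]$, let $\hat\varphi_z$ be the angle at $v$ of the Euclidean triangle with sides $D(v,u)$, $D(v,z)$, $D(u,z)$. Write $[\varphi]$ for the point of $[\frac\pi4,\frac{3\pi}4]$ nearest to $\varphi$, and put $\beta(r)=\arccos(-r/2K)$. We define

$$\hat\theta=\max\Big(\{0\}\cup\big\{\beta(D(v,z))-[\hat\varphi_z]\ :\ D(v,z)\in[t,2t],\ h(q,z)\le K\big\}\Big),$$

$$\hat F=F\big(K,D(v,u),\hat\theta\big).$$

The triple is *admissible* if $\hat\theta\le A^{-2}$. Admissibility and $\hat F$ are computed from the data.

The analysis uses one more point. Choose a unit vector $\tau\perp\mathbf n$ such that $\exp_v^{-1}u$ has direction $\cos\theta\,\mathbf n+\sin\theta\,\tau$. Put $\psi_0=\beta(3t/2)+c_0E/t$, where $c_0$ is a large absolute constant, and $\psi^*=\max\{\psi_0,\theta\}$. The *probe* of the triple is

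$$z^*=\exp_v\big(\tfrac{3t}2(\cos\psi^*\,\mathbf n+\sin\psi^*\,\tau)\big).$$

If $v$ is deep, then $z^*\in\mathbb X$ by Lemma 3.4.

**Lemma 3.5** *Every triple as above satisfies $\hat\theta\le\theta+O(E/t)$. If it is admissible, then $\mathrm{exc}_d\ge\hat F-\lambda/2$. If moreover its probe lies in $\mathbb X$, then $\mathrm{exc}_d\le\hat F+\lambda/2$.*

**Proof.** One of $q,v$ is deep. By Lemmas 3.3 and 3.4, we therefore have $d(q,z)=|qz|$ for all $z\in\mathbb X$ within $10t$ of $v$.

Let $z=\exp_v\xi$ satisfy $D(v,z)\in[t,2t]$, and put $r=\|\xi\|$. Let $\psi$ and $\varphi$ be the angles that $\xi$ makes with $\mathbf n$ and with $\exp_v^{-1}u$. By (1), $\cos\hat\varphi_z=\cos\varphi+O(E/t)$. Since $[\varphi]$ is a Lipschitz function of $\cos\varphi$,

$$\beta(D(v,z))-[\hat\varphi_z]=\beta(r)-[\varphi]+O(E/t).\tag{7}$$

Using (1) again, together with $|qv|=K+O(E)$, we get

$$\frac{|qz|^2-K^2}{2K}=r\big(\cos\psi-\cos\beta(r)\big)+O(E).\tag{8}$$

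Note that $\beta(r)$ is close to $\pi/2$.

If $h(q,z)\le K$, then $|qz|\le K+\sigma$, and (8) gives $\psi\ge\beta(r)-O(E/t)$. We also have $\varphi\ge\psi-\theta$ and $[\varphi]\ge\min\{\varphi,3\pi/4\}$. So the quantity (7) is at most $\theta+O(E/t)$, which proves the first claim.

Suppose that $z^*\in\mathbb X$, and take $z=z^*$. For $c_0$ large enough, (8) gives $|qz|\le K-E$, so $h(q,z)\le K$. Here $\varphi=\max\{\psi_0-\theta,0\}$, and (7) yields

$$\hat\theta\ge\min\{\theta,\pi/4\}-O(E/t).$$

For an admissible triple, this forces $\theta\le\hat\theta+O(E/t)$.

Finally, let the triple be admissible, and let $\theta'\ge0$ be within $O(E/t)$ of $\hat\theta$. Then $\theta'=O(A^{-2})$, and (6) gives

$$F(|qv|,|vu|,\theta')=\hat F+O(A^{-2}E).$$

For large $A$ the error is at most $\lambda/4$. Both bounds on $\mathrm{exc}_d$ now follow from (5), Lemma 3.3 and the monotonicity of $F$ in $\theta$. □

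### 3.3 Proof of Theorem 3.1

Call a pseudometric $\ell$ on $L$ *feasible* if:

1. $(h-1)(1-3\varepsilon)\le\ell\le\min\{h,D\}$;
2. $\mathrm{exc}_\ell(q,v,u)\ge\hat F-\lambda$ for every admissible triple;
3. $\mathrm{exc}_\ell(q,v,u)\le\hat F+\lambda$ for every admissible triple in which $v$ is deep.

These constraints are linear in $\ell$. By (2) and Lemma 3.5, the true metric is feasible. The core of the proof is that no feasible pseudometric can be much smaller at scale $t$.

**Lemma 3.6** *If $\ell$ is feasible and $x,y\in L$ satisfy $d(x,y)\in[t,4t]$, then $\ell(x,y)\ge d(x,y)-16\lambda$.*

**Proof.** Put $e=d-\ell$ on $\mathbb X\times\mathbb X$, and let $K^-=K-\sigma$ and $K^+=K+2\sigma$. By (3) and constraint 1,

$$d(p,q)=K^-\ \Rightarrow\ e(p,q)\ge-\sigma,\qquad\quad d(p,q)\in\{K^+,\Lambda+2\sigma\}\ \Rightarrow\ e(p,q)\le3\sigma.\tag{9}$$

We will transfer the deficit $e(x,y)$ to many consecutive pieces of a segment of length $\Lambda+2\sigma$.

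*Step 1: a geodesic that avoids the boundary.* We may assume $b(x)\ge b(y)$. Let $a$ be the unit vector at $x$ pointing away from $y$, and let $\nu=\nabla b(x)$. Taylor's formula gives

$$\langle a,\nu\rangle\ge-\tfrac12\sqrt\kappa\,|xy|.\tag{10}$$

If $b(x)\ge10K$ or $\langle a,\nu\rangle\ge A^{-3}$, put $a'=a$. Otherwise $\nu$ is a unit vector almost orthogonal to $a$, and we obtain $a'$ by rotating $a$ towards $\nu$ through the angle $A^{-3}$. We call this the *tilted case*. In all cases, the geodesic $\gamma(s)=\exp_x(sa')$ satisfies $b(\gamma(s))\ge A^{-3}s/3$ for $0\le s\le4K$.

*Step 2: a chain of rods.* Put $p_s=\gamma(3K^--s)$, and fix $s\in[0,\Lambda+1]$. Let $x_0=x$, $x_1=\gamma(K^-)$ and $x_3=p_s$.

The sphere of radius $K^-$ about $x_1$ is connected, because $m\ge2$. On it, the distance to $x_3$ takes the values $K^--s$ and $3K^--s$. So there is a point $x_2$ with $|x_1x_2|=|x_2x_3|=K^-$.

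We have $s/K=O(A^{-8})$. By (1), the triangle $x_1x_2x_3$ has angles $O(A^{-4})$ at $x_1$ and $x_3$, and angle $\pi-O(A^{-4})$ at $x_2$. In particular, $x_2$ is within $O(A^{10})$ of $\gamma(2K^-)$. Since $b\ge A^{11}/6$ on $\gamma([K/2,4K])$, all points within $10t$ of $x_1$, $x_2$ or $x_3$ lie in $\mathbb X$ and are deep.

*Step 3: a second chain.* Let $y_0=y$ and $r_0=|xy|$. For $i=1,2$, let $g_i$ be the unit-speed geodesic that leaves $x_i$ in the direction opposite to $x_{i+1}$. Let $g_3(r)=p_{s+r}$. We choose successively $y_i=g_i(r_i)$, for $i=1,2,3$, so that

$$|y_{i-1}y_i|=K^+,\qquad r_i=r_{i-1}+O(A^{-4}t).$$

To see that this is possible, note first that

$$|y_{i-1}x_i|=K^-+r_{i-1}+O(A^{-6}t).$$

Indeed, $y_{i-1},x_{i-1},x_i$ are aligned, except for $i=1$ in the tilted case, where (5) applies with turn $A^{-3}$. Next, $g_i$ makes an angle $O(A^{-4})$ at $x_i$ with the direction of $x_{i-1}$, and hence with that of $y_{i-1}$. So (1) gives

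$$|y_{i-1}\,g_i(r)|=|y_{i-1}x_i|-r+O(A^{-8}t)\qquad(0\le r\le5t).\tag{11}$$

The intermediate value theorem now provides $r_i$. All the $r_i$ lie in $[0.9t,4.1t]$.

*Step 4: transfer of the deficit.* We claim that, for $i=1,2,3$,

$$\mathrm{exc}_e(y_{i-1},y_i,x_i)\ge-2\lambda,\qquad\quad\mathrm{exc}_e(x_i,x_{i-1},y_{i-1})\le2\lambda.\tag{12}$$

In the first triple, $y_i$ is deep and $\{y_{i-1},y_i\}$ is taut. By (11) its true excess is $O(A^{-8}t)$, so its turn is $O(A^{-4})$ by (5). The triple is therefore admissible, by Lemma 3.5. Constraint 3 and the same lemma give $\mathrm{exc}_\ell\le\hat F+\lambda\le\mathrm{exc}_d+2\lambda$.

If the second triple is aligned, then $\mathrm{exc}_d$ is negligible by Lemma 3.3, while $\mathrm{exc}_\ell\ge0$. There remains the triple $(x_1,x,y)$ in the tilted case. The pair $\{x_1,x\}$ is taut and the turn is $A^{-3}$, so this triple is admissible. Its vector $\tau$ is $a'$ rotated through a right angle towards $\nu$. The direction from $x$ to the probe is thus within $O(A^{-3})$ of $\nu$, and the probe lies in $\mathbb X$. Constraint 2 and Lemma 3.5 give $\mathrm{exc}_\ell\ge\hat F-\lambda\ge\mathrm{exc}_d-2\lambda$. This proves (12).

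When we subtract the two inequalities of (12), the term $e(x_i,y_{i-1})$ cancels. With (9), this leaves

$$e(x_i,y_i)\ \ge\ e(x_{i-1},y_{i-1})+e(x_{i-1},x_i)-e(y_{i-1},y_i)-4\lambda\ \ge\ e(x_{i-1},y_{i-1})-5\lambda.$$

Hence, for every $s\in[0,\Lambda+1]$, there is $r(s)\in[t/2,5t]$ such that

$$e(p_s,p_{s+r(s)})\ge e(x,y)-15\lambda.$$

*Step 5: calibration.* Let $s^*=\Lambda+2\sigma$, $s_0=0$ and $s_{j+1}=s_j+r(s_j)$. Let $N$ be the last index with $s_N\le s^*$. Then $N\ge\Lambda/(5t)-1\ge A^2/6$. Since $d$ is additive along $\gamma$ and $\ell$ is subadditive, (9) gives

$$3\sigma\ \ge\ e(p_0,p_{s^*})\ \ge\ N\big(e(x,y)-15\lambda\big)+e(p_{s_N},p_{s^*}).$$

The last term is at least $-O(E)$, because $\ell\le D$. Therefore $e(x,y)\le15\lambda+O(A^{-2}E)\le16\lambda$. □

To pass from scale $t$ to the other scales we use two standard devices: differences of distances to a landmark, as in the Kuratowski embedding, and shortest paths, as in [18].

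**Lemma 3.7** *Under (4), a $(t,E/2)$-estimate can be computed from $G$ and a $(t,E)$-estimate $D$.*

**Proof.** Let $D_1(x,y)$ be the minimum of $\ell(x,y)$ over all feasible $\ell$. Since $d$ is feasible, Lemma 3.6 gives $d-16\lambda\le D_1\le d$ whenever $d\in[t,4t]$. This holds in particular whenever $D\in[3t/2,4t]$.

For distinct $x,y\in L$ with $D(x,y)\le t$, put

$$D_2(x,y)=\max\big\{|D_1(x,z)-D_1(y,z)|\ :\ z\in L,\ \ D(x,z),D(y,z)\in[3t/2,4t]\big\}.$$

Clearly $D_2\le d+16\lambda$. For a lower bound, assume $b(x)\ge b(y)$, and let $a,\nu$ be as in (10). If $b(x)\ge2t$ or $\langle a,\nu\rangle\ge\sqrt\kappa\,t$, put $a'=a$. Otherwise rotate $a$ towards $\nu$, through an angle $O(\sqrt\kappa\,t)$, to get $\langle a',\nu\rangle=\sqrt\kappa\,t$.

In either case, Taylor's formula shows that $z=\exp_x(2ta')$ lies in $\mathbb X$. By (5) and Lemma 3.3, $\mathrm{exc}_d(z,x,y)$ is negligible. The sample $\pi z$ takes part in the maximum, so $D_2\ge d-17\lambda$.

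Give each such pair the weight $D_2+17\lambda$, rounded up to a multiple of $\lambda$. This weight lies in $[d,d+34\lambda]$. Let $D'$ be the resulting shortest-path metric, so that $D'\ge d$. Cut a shortest path of $\mathbb X$ into at most $1+2d/t$ pieces of length at most $t/2$, and move the cut points to samples. This gives

$$D'\le d+(34\lambda+2\varepsilon)(1+2d/t)\le d+70\lambda(1+d/t).$$

Finally, $70\lambda\le E/2$ once $A\ge140$. □

**Proof of Theorem 3.1.** Let $E_j=2^{-j}$, and let $t_j$ be the largest integer power of two such that $t_j\le A^4$ and $2B\kappa t_j^2\le E_j$. The sequence $t_j$ does not increase. Since $\kappa\le C_0^{-2}$, we have $E_j\le A^{-4}t_j$. So (4) holds as long as $E_j\ge2B\varepsilon$.

By (2), $d\le h\le d+1+4\varepsilon d$, so $h$ is a $(t_0,E_0)$-estimate. Lemma 3.7 turns a $(t_j,E_j)$-estimate into a $(t_j,E_{j+1})$-estimate, which is also a $(t_{j+1},E_{j+1})$-estimate. We stop at the first $j$ with $E_j<2B\varepsilon$. Since $E_j/t_j\le E_j+\sqrt{8B\kappa E_j}$, the last estimate $\tilde D$ satisfies

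$$d\le\tilde D\le d+O(B)\big(\varepsilon+(\varepsilon+\sqrt{\kappa\varepsilon})\,d\big).$$

Let $D$ be the shortest-path metric for the weights $\min\{h,\tilde D\}$. Then $D\ge d$. For the upper bound, follow a shortest path of $\mathbb X$ for $\lfloor d/(1-3\varepsilon)\rfloor$ hops, as in (2), at a loss of $3\varepsilon$ per hop. Use $\tilde D$ for the remainder, whose length is at most $\min\{d,1\}+\varepsilon$. This proves the bound with $C_1=O(B)$. □

### 3.4 Stability with respect to noise

Errors of size $\zeta$ in the function values produce a $\zeta$-interleaved pair of filtrations, so they add at most $\zeta$ to the bound of Theorem 3.2. Adversarial links near the limit of the range are already allowed by our definition of a disk graph. Links may also fail at random.

**Proposition 3.8** *Suppose that $G$ has no edge longer than $\mu$, and that the pairs with $d\le\mu-\varepsilon$ are joined independently, each with probability at least $p$. Suppose that every open ball of radius $\varepsilon$ contains at least $2+3p^{-2}\ln n$ samples. Then, with probability at least $1-1/n$, the pairs with $h\le2$ form a $(2\mu,4\varepsilon)$-disk graph.*

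**Proof.** Let $d(x,y)\le2\mu-4\varepsilon$. Each other sample within $\varepsilon$ of a midpoint of $x$ and $y$ is a common neighbor with probability at least $p^2$, independently of the others. So $h(x,y)>2$ with probability at most $n^{-3}$, and a union bound concludes. □

Theorems 3.1 and 3.2 apply to this new graph whenever $2C_0\varepsilon\le\mu\le\varrho/(2C_0)$.

## 4 Algorithms

### 4.1 Core algorithm

The input consists of $G$, the values of $f$ at its vertices, a degree $k$, and a number $\eta\le1/C_0$ that stands for $\varepsilon/\mu$. We use the default value $\kappa\mu^2=C_0^{-2}$. There are two steps:

1. Starting from the hop distance, iterate Lemma 3.7 to obtain the metric $D$ of Theorem 3.1.
2. With $\delta=(C_1+4)\eta$, compute the $k$th diagram of $\{R^D_\delta(L_\alpha)\hookrightarrow R^D_{5\delta}(L_\alpha)\}$, as in [7].

Call $\eta$ *valid* if $\eta\ge\varepsilon/\mu$. For valid $\eta$, the output is within $C_2c\eta\mu$ of $\mathrm D_kf$.

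**Implementation and complexity.** The space $\mathbb X$ contains a shortest path of length $\mu$, so $n\ge\mu/(2\varepsilon)$. Step 1 therefore has $O(\log n)$ rounds. Each round solves $O(n^2)$ linear programs, with $O(n^2)$ variables and $O(n^3)$ constraints.

Exact real arithmetic is not needed. Lemma 3.5 leaves room to round $\hat F$ within $\lambda/2$, and the test $\hat\theta\le A^{-2}$ tolerates an error of $A^{-2}/2$. The entries of each new estimate are multiples of $\lambda$, so their bit lengths stay $O(\log n)$. Thus step 1 runs in polynomial time, with an exponent independent of $m$. Step 2 only uses simplices of dimension at most $k+1$, and takes time $n^{O(k+1)}$.

### 4.2 Removing the parameter

The need to choose a scale is pointed out as a drawback in [7]. Here the graph itself supplies a largest valid scale, so we can select a good one by Lepski's comparison method [15].

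Run the core algorithm with $\eta_i=2^{-i}/C_0$ for $i=0,\dots,\lceil\log_2n\rceil$. Stop if one of its operations is undefined, which cannot happen for valid $\eta_i$. Let $D^{(i)}$ and $P_i$ be the resulting metric and diagram, and put

$$\omega_i=\max\big\{|f(x)-f(y)|\ :\ D^{(i)}(x,y)<C_2\eta_i\big\}.$$

Return $P_i$ for the largest $i$ such that

$$\mathrm d_B(P_i,P_j)\le2(C_2+1)\,\omega_j\qquad\text{for all }j\le i.\tag{13}$$

This procedure is given none of $\varepsilon,\mu,\kappa,\varrho,m,c$.

**Theorem 4.1** *Under the hypotheses of Theorem 3.1, for every $c$-Lipschitz $f$ and every $k$, the returned diagram is within $C_3c\varepsilon$ of $\mathrm D_kf$, where $C_3$ is a universal constant.*

**Proof.** Take $\mu=1$, and let $j\le i$ be valid indices. Samples with $d\le3\eta_j$ have $D^{(j)}\le(C_1+6)\eta_j<C_2\eta_j$. Subdividing shortest paths, we get

$$|f(x)-f(y)|\le\omega_j\big(1+d(x,y)/\eta_j\big)\qquad(x,y\in L).$$

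The function $g(p)=\min_{x\in L}\big(f(x)+\omega_jd(p,x)/\eta_j\big)$ is $(\omega_j/\eta_j)$-Lipschitz, and $f-\omega_j\le g\le f$ on $L$. By Theorem 3.2 applied to $g$, and by Section 3.4, both $P_i$ and $P_j$ are within $(C_2+1)\omega_j$ of $\mathrm D_kg$. So every valid index satisfies (13).

Now let $j$ be the last valid index. Then $\eta_j<2\varepsilon$, because $\varepsilon\ge1/(2n)$. Also $\omega_j\le C_2c\eta_j$, because $d\le D^{(j)}$. The selected index $i$ is at least $j$, so

$$\mathrm d_B(P_i,\mathrm D_kf)\le2(C_2+1)\omega_j+C_2c\eta_j\le2C_2(2C_2+3)\,c\varepsilon.\qquad\square$$

## 5 Applications & Discussion

**Sensor networks.** Theorem 4.1 is optimal up to its constant. Choose an $\varepsilon$-sample that avoids the ball of radius $\varepsilon/2$ about a point $p$ far from the boundary. The functions $0$ and $-c\max\{0,\varepsilon/2-d(p,\cdot)\}$ agree on this sample, and their $0$th diagrams are $c\varepsilon/2$ apart. Any algorithm errs by at least $c\varepsilon/4$ on one of them, even if it knows $\mathbb X$ and the positions of the samples.

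By contrast, the loss of order $c\mu$ in the hop-count method of [7] is real. Take $p,q$ at distance $\mu/2$, and let $f=-c\max\{0,\mu/4-d(\{p,q\},\cdot)\}$. Then $\mathrm D_0f$ has a finite bar of length $c\mu/4$. In the exact $\mu$-disk graph, every $L_\alpha$ with $\alpha<0$ is a clique, so that method finds no finite bar. Its error is at least $c\mu/8$, however dense the sample.

**Distance estimation.** The first two error terms of Theorem 3.1 are necessary. Consider the exact disk graph of radius $\mu-\varepsilon/2$ on an $(\varepsilon/2)$-sample. It remains a $(\mu,\varepsilon)$-disk graph on an $\varepsilon$-sample if we move one point by $\varepsilon/4$, or if we multiply all distances by $1+\varepsilon/(2\mu)$. The theorem is therefore sharp on closed flat manifolds.

The hypothesis $m\ge2$ is also necessary for recovering distances. On a circle whose length is a multiple of $\mu$, every homeomorphism that commutes with the rotation by $\mu$ preserves the relation $d\le\mu$.

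**Rigidity.** Since we assume nothing about uniformity, one finite set can sample two manifolds at once. This gives a Riemannian theorem of Beckman–Quarles type.

**Corollary 5.1** *Let $\mathbb X,\mathbb X'$ be closed connected manifolds of dimensions at least two, both satisfying the conditions of Section 2.1 for the same $\varrho$. Let $0<r\le\varrho/(2C_0)$. If a bijection $\phi:\mathbb X\to\mathbb X'$ satisfies $d(x,y)=r\iff d'(\phi x,\phi y)=r$, then it is an isometry.*

**Proof.** Spheres of radius $r$ are connected. Hence $d(x,y)\le2r$ if and only if some point lies at distance $r$ from both $x$ and $y$. So $\phi$ preserves the relation $d\le\mu$ in both directions, where $\mu=2r$.

Fix $x,y$ and a small $\varepsilon$. Let $L$ consist of $x$, $y$, an $\varepsilon$-sample of $\mathbb X$, and the preimage of an $\varepsilon$-sample of $\mathbb X'$. Then $L$ and $\phi(L)$ have the same disk graph. By Theorem 3.1 with $\kappa=\varrho^{-2}$, one and the same number approximates both $d(x,y)$ and $d'(\phi x,\phi y)$, with an error that tends to $0$ with $\varepsilon$. □

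This is a case of the conjecture of Mainkar and Schmidt [16]. Their conjecture also covers maps that are not bijective or that preserve the distance in one direction only, and we do not address these.

## Final remarks

Within the range of Theorem 3.1, the resolution of a network is set by the spacing of its nodes, whatever their radio range. Any method of geometric inference that tolerates small errors in the distances can be run on connectivity data.

Several questions remain. Our constants are universal but very large, so the algorithm is not practical as stated. The admissible range $\mu\le\varrho/C_0$ involves curvature and injectivity bounds, whereas [7] only needs the convexity radius. Finally, we do not know whether the curvature term in Theorem 3.1 is necessary.
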